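# Rough sets and infinite-valued structures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Three-valued Łukasiewicz algebras are represented by rough sets whose indiscernibility classes are the orbits of an involution. We replace the involution by an arbitrary permutation acting on a field of sets, and determine exactly which countable MV-algebras are obtained. Rough equality then splits into three relations. Equidecomposability gives the algebras with zero-dimensional maximal spectrum. Equality up to a coboundary gives those whose maximal spectrum has dimension at most one and trivial first integral Čech cohomology. Equality of rough membership functions gives the semisimple algebras. With two permutations, equidecomposability gives every countable MV-algebra.

**Key Words:** Rough sets, membership functions, MV-algebras, Boolean algebras with automorphisms, maximal spectrum, ordered cohomology

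## §1. Introduction

In Pawlak's theory [14], two sets are roughly equal when they have the same lower and upper approximations. Iturrioz [9] showed that every three-valued Łukasiewicz algebra is an algebra of rough sets. Using a construction of Monteiro [12], she also made the three-valued membership function truth-functional.

The approximation space in her proof has a special form: its classes are the orbits of the Białynicki-Birula–Rasiowa involution. The three truth values are thus the possible frequencies of a set along an orbit. This suggests allowing an arbitrary permutation, and asking how much of infinite-valued Łukasiewicz logic is obtained. The algebras of this logic are the MV-algebras. We answer the question for all countable ones.

| Permutations | Two sets are identified when they | Countable MV-algebras obtained |
|---|---|---|
| one | are equidecomposable | those with zero-dimensional maximal spectrum |
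| one | differ by a coboundary | those whose maximal spectrum $Y$ has $\dim Y\le 1$ and $\check H^1(Y;\mathbb Z)=0$ |
| one | have the same membership function | the semisimple ones |
| two | are equidecomposable | all |

In each case the algebra is the whole quotient of a suitable invariant field of sets, and not only a subalgebra of it. For an involution, the three relations coincide with rough equality. The second line also determines which countable unital abelian lattice-ordered groups are $K^0$-groups of homeomorphisms of compact zero-dimensional spaces.

The closest earlier work is that of Cignoli, Dubuc and Mundici [4], who attached an MV-algebra to a Boolean algebra with a finite-orbit automorphism. In that setting a membership function takes only finitely many values, all rational. Starting from their idea, Jenča [10] represented every MV-algebra as a Boolean algebra modulo the group of all automorphisms preserving a certain measure. Related representations are due to Lawson and Scott [11] and Wehrung [16]. Our question is what one or two automorphisms can achieve.

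In dynamics, Herman, Putnam and Skau [8] realized the countable simple dimension groups as $K^0$-groups, and Boyle and Handelman [2] studied $K^0$ for non-minimal systems by means of finite graphs. We borrow the description of a homeomorphism as a limit of graphs (see also [1]). To our knowledge, the four results above are new.

Definitions and known facts are gathered in §2. In §3 we develop a construction of approximation spaces and apply it to two permutations. In §4 we prove the two topological characterizations. Membership functions are treated in §5.

## §2. Preliminaries

By Mundici's theorem [13], an **MV-algebra** $A$ is the interval $[0,u]$ of an abelian lattice-ordered group $G$ with order unit $u$. The operations are $f\oplus f'=(f+f')\wedge u$ and $\neg f=u-f$. We keep this notation and assume $u\ne0$. If $A$ is countable, so is $G$. The following facts are standard [3], [7].

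**(G1)** $G$ is a subdirect product of totally ordered groups. Any two decompositions of an element as a sum of elements of $G^+$ have a common refinement (the Riesz property). Every element of $G^+$ is a sum of elements of $A$. A map from $A$ to an abelian group which preserves the sums that stay in $A$ extends to a homomorphism on $G$.

**(G2)** A **state** is a positive homomorphism $G\to\mathbb R$ sending $u$ to $1$. The extreme states are those preserving $\wedge$ and $\vee$. They form a compact Hausdorff space $Y$, the **maximal spectrum** of $A$. We write $f(y)$ for the value of $y\in Y$ at $f\in G$. The algebra $A$ is **semisimple** if and only if $Y$ separates its elements.

**(G3)** An element $f\in G^+$ is an order unit if and only if $f>0$ on $Y$. If $F,F'\subseteq Y$ are disjoint and closed, some $f\in G$ satisfies $f>0$ on $F$ and $f<0$ on $F'$.

Let $(w_i)_{i\in I}$ be a finite family in $G^+$. Its **layers** are the elements
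$$w_S=\Big(\bigwedge_{i\in S}w_i-\bigvee_{j\notin S}w_j\Big)^+,\qquad \emptyset\ne S\subseteq I,$$
where an empty join is $0$.

**Lemma 2.1.**

(a) $w_i=\sum_{S\ni i}w_S$.

(b) If $w_S\wedge w_T\neq0$, then $S\subseteq T$ or $T\subseteq S$.

(c) If $w_S\ne0$, $i\in S$ and $w_i\le w_j$, then $j\in S$.

**Proof.** Part (c) follows from the definition. For (a) and (b) we may assume that $G$ is totally ordered. Then $w_S\neq0$ exactly when $S=\{i:w_i\ge t\}$ for a nonzero value $t$ of the family. In that case $w_S=t-t'$, where $t'$ is the next smaller value, or $0$ if there is none. Both assertions follow. ∎

**Lemma 2.2.** Let finitely many closed sets $F_\alpha\subseteq Y$ and elements $w_\alpha\in G^+$ be given, with $w_\alpha>0$ on $F_\alpha$. There are $v_\alpha\in[0,w_\alpha]$ such that $v_\alpha>0$ on $F_\alpha$, and $v_\alpha\wedge v_\beta=0$ whenever $\alpha\neq\beta$ and $F_\alpha\cap F_\beta=\emptyset$.

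**Proof.** For each such pair choose $f_{\alpha\beta}=-f_{\beta\alpha}$ with $f_{\alpha\beta}>0$ on $F_\alpha$ and $f_{\alpha\beta}<0$ on $F_\beta$. Let $v_\alpha$ be the meet of $w_\alpha$ and all the $f_{\alpha\beta}^+$. ∎

We call $Y$ **hereditarily acyclic** if every continuous map from a closed subset of $Y$ to $\mathbb R/\mathbb Z$ lifts to a continuous map into $\mathbb R$.

By Alexandroff's theorem [6], $\dim Y\le1$ if and only if all such maps extend to $Y$. Lifts extend by Tietze's theorem, so a hereditarily acyclic space has dimension at most one. Hence each of its finite open covers has a closed shrinking in which no three sets have a common point. Since $\check H^1(Y;\mathbb Z)$ is the group of maps $Y\to\mathbb R/\mathbb Z$ modulo those that lift, hereditary acyclicity is equivalent to
$$\dim Y\le1\quad\text{and}\quad\check H^1(Y;\mathbb Z)=0 .$$
Zero-dimensional compact spaces and $[0,1]$ have this property. A space containing a circle does not.

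Let $Ob$ be a nonempty set with permutations $g_1,\dots,g_d$, generating a group $\Gamma$, and let $B$ be a $\Gamma$-invariant field of subsets of $Ob$. We call this a **space with $d$ permutations**. Its indiscernibility classes are the orbits of $\Gamma$. The upper and lower approximations of $a\subseteq Ob$ are therefore
$$Ma=\bigcup_{\gamma\in\Gamma}\gamma a,\qquad La=\neg M\neg a .$$

Sets $a,b\in B$ are **equidecomposable**, written $a\equiv b$, if there are a finite partition $a=\bigsqcup a_i$ in $B$ and elements $\gamma_i\in\Gamma$ with $b=\bigsqcup\gamma_ia_i$.

Suppose there is only one permutation $g$. Let $C$ be the group generated by the characteristic functions $1_a$, $a\in B$, and put $\partial h=h\circ g-h$. The sets $a,b$ are **cohomologous**, written $a\approx b$, if $1_a-1_b\in\partial C$. The **membership function** of $a$ is
$$\mu_a(x)=\lim_{n\to\infty}\frac1n\,\big|\{0\le i<n: g^ix\in a\}\big|,$$
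provided the limits exist. On a finite class this is the rough membership function of Pawlak and Skowron [15].

By telescoping, $a\equiv b$ implies $a\approx b$, and $a\approx b$ implies $\mu_a=\mu_b$. If $g$ is an involution, each of the three conditions is equivalent to $g(a\setminus b)=b\setminus a$, and so to $La=Lb$ and $Ma=Mb$.

Let $\theta$ be one of these three relations. We say that $A$ is the **algebra of rough sets modulo $\theta$** of the space if there is a map $m:B\to A$ such that:

**(R1)** $m(Ob)=u$, and $m(a\cup b)=m(a)+m(b)$ for disjoint $a,b$;

**(R2)** if $0\le f\le m(b)$, then $f=m(a)$ for some $a\subseteq b$ in $B$;

**(R3)** $m(a)=m(b)$ if and only if $a\,\theta\,b$.

Then $m$ identifies $B/\theta$ with $A$, and the operations are determined by the sets. Indeed, $\neg[a]=[\neg a]$, and $[a]\le[b]$ means that $a$ is equivalent to a subset of $b$. The sum $[a]\oplus[b]$ is the greatest class $[a\cup b']$ with $b'\cap a=\emptyset$ and $[b']\le[b]$.

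## §3. Rough sets and MV-algebras

In this section $d$ is $1$ or $2$. We obtain spaces as limits of finite families of orbits, weighted by elements of $G$.

A **block** is a nonempty finite set $O$ with $d$ permutations $g_j$ generating a transitive group, and with a **letter** $\lambda z$ attached to each point $z$. A triple $(z,j,g_jz)$ is an **arrow** of index $j$, and $(\lambda z,j,\lambda g_jz)$ is its **type**.

For $d=1$ a block is just a labelled cycle, and we omit the index. For $d=2$ some arrows are marked as **ports**. We require that there be ports of both indices, and that the remaining arrows connect $O$ as an undirected graph.

A **scheme** is a finite family $(O_i,w_i)$ of blocks with weights $w_i\in G^+$, such that $\sum|O_i|\,w_i=u$. Blocks of weight $0$ are always discarded. The letters and types of a scheme are those occurring in its blocks. For $d=2$, one of the two indices is declared **active**. For an integer-valued function $c$ on the letters put
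$$c(O)=\sum_{z\in O}c(\lambda z),\qquad m(c)=\sum_i c(O_i)\,w_i .$$
Taking characteristic functions defines $m$ on letters and on sets of letters.

A **refinement** of a scheme is a second scheme with a map $\rho$ from the new letters to the old ones, which sends types to types and satisfies $m(p)=\sum_{\rho q=p}m(q)$. It **resolves forward** if, in its types $(q,j,q')$, the pair $q,j$ determines $\rho q'$. It **resolves backward** if $q',j$ determines $\rho q$.

**Lemma 3.1.** Let $\mathcal S_0,\mathcal S_1,\dots$ be successive refinements, of which infinitely many resolve forward and infinitely many resolve backward. Let $Ob$ be the inverse limit of the sets of letters, and $B$ its field of clopen sets. For each $j$ there is a unique homeomorphism $g_j$ of $Ob$ such that $(x_n,j,(g_jx)_n)$ is always a type of $\mathcal S_n$. The weights define an invariant map $m:B\to A$ satisfying (R1), and $m(a)\ne0$ for $a\neq\emptyset$.

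**Proof.** Letters have nonzero weight, so the maps $\rho$ are onto and the cylinder $[p]$ of each letter is nonempty. Hence $m([p])=m(p)$ defines an additive map on $B$ which vanishes only at $\emptyset$.

Fix $x\in Ob$. The sets $\{q:(x_n,j,q)\text{ is a type of }\mathcal S_n\}$ form an inverse system of nonempty finite sets. Thus $x$ has a successor, and forward resolution makes it unique. In the same way $x$ has a unique predecessor. The resulting bijection $g_j$ has a closed graph, so it is a homeomorphism.

Suppose that $\mathcal S_{n+1}=(O_i,w_i)$ resolves forward, and let $p$ be a letter of $\mathcal S_n$. Then $g_j^{-1}[p]$ is a union of cylinders of $\mathcal S_{n+1}$, and
$$m(g_j^{-1}[p])=\sum_i\big|\{z\in O_i:\rho\lambda g_jz=p\}\big|\,w_i=m(p),$$
because $g_j$ permutes each $O_i$. Every clopen set is a finite disjoint union of such sets $[p]$, so $m$ is invariant. ∎

Next we define when two blocks **meet**, and how to form a **splice** $O*O'$ of disjoint copies of them when they do.

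*The case $d=1$.* Two blocks meet if they have points $z,z'$ with the same letter. Exchanging the targets of the arrows that enter $z$ and $z'$ gives a single cycle, in which every point keeps the letter of its successor. This is a forward splice. Exchanging the targets of the arrows that leave $z$ and $z'$ gives a backward splice, in which every point keeps the letter of its predecessor.

*The case $d=2$.* Two blocks meet if they have ports of the active index with the same type. Exchange the targets of these two ports, and mark exactly one of the two new arrows as a port. The other new arrow joins $O$ to $O'$, so the result is a block. Every point keeps the letters of all its successors and predecessors.

Meeting is reflexive and symmetric. In both cases the types of $O*O'$ are those of $O$ and $O'$, and $O*O'$ meets every block that meets $O$ or $O'$.

A scheme is **linked** if $O_i$ meets $O_k$ whenever $w_i\wedge w_k\ne0$. It is **connected** if, for every layer $w_S\neq0$, the blocks $O_i$ with $i\in S$ form a connected graph under meeting. Every linked scheme is connected.

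**Lemma 3.2.** A connected scheme $(O_i,w_i)$ has a linked refinement whose letters are the pairs $(i,z)$, $z\in O_i$, with $\rho(i,z)=\lambda z$ and $m(i,z)=w_i$. It can be chosen to resolve forward, or to resolve backward. If $d=2$ and the arrow $(z,j,z')$ of $O_i$ is not a port, then $((i,z),j,(i,z'))$ is the only type of index $j$ which starts at $(i,z)$ or ends at $(i,z')$.

**Proof.** For each layer $w_S\ne0$, order the blocks $O_i$, $i\in S$, so that each after the first meets an earlier one. Splice copies of them in this order, obtaining a block $O_S$, and give it weight $w_S$. For $d=1$ use only forward splices, or only backward ones. Finally relabel the copy of $z\in O_i$ by $(i,z)$.

Lemma 2.1(a) gives $m(i,z)=w_i$. Each point has kept the old letters of its successors, or of its predecessors. So we have a refinement which resolves in the chosen direction. For $d=2$, arrows other than ports are never altered, which proves the last assertion.

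Suppose $w_S\wedge w_T\ne0$. By Lemma 2.1(b) there is $i\in S\cap T$. For $d=1$, the blocks $O_S$ and $O_T$ share the letters $(i,z)$. For $d=2$, a port of $O_i$ of the inactive index survives in both blocks, with the same new type. We declare this index active in the new scheme. In both cases the refinement is linked. ∎

**Lemma 3.3.** Let $c$ be an integer-valued function on the letters of a linked scheme, with $m(c)=0$. There is a linked refinement with the same letters in which $c(O)=0$ for every block $O$.

**Proof.** Suppose $N=\max|c(O_i)|>0$. Put $I=\{i:c(O_i)=N\}$ and $J=\{k:c(O_k)<0\}$. Since $m(c)=0$,
$$N\sum_{I}w_i\le\sum_J|c(O_k)|\,w_k\le N\sum_Jw_k .$$
Hence $\sum_Iw_i\le\sum_Jw_k$. The Riesz property gives $t_{ik}\in G^+$, for $i\in I$ and $k\in J$, with $\sum_kt_{ik}=w_i$ and $\sum_it_{ik}\le w_k$.

If $t_{ik}\ne0$, then $O_i$ meets $O_k$. Add the block $O_i*O_k$ with weight $t_{ik}$, and subtract $t_{ik}$ from the weights of $O_i$ and $O_k$. Each resulting block comes from an old block of at least its own weight, and meets everything that block meets. So the new scheme is linked.

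The value $N$ has disappeared, and the added blocks have values between $0$ and $N-1$. The same step for $-c$ removes the value $-N$. We conclude by induction on $N$. ∎

**Lemma 3.4.** Let $b$ be a set of letters of a linked scheme, and $0\le f\le m(b)$. Some linked refinement has a set of letters $a\subseteq\rho^{-1}b$ with $m(a)=f$.

**Proof.** Write $f=\sum f_{iz}$ with $0\le f_{iz}\le w_i$, the sum running over all $i$ and all $z\in O_i$ with $\lambda z\in b$. By the Riesz property there is a decomposition $w_i=\sum_tw_{it}$ in $G^+$ of which every $f_{iz}$ is a subsum, say over $t\in T_{iz}$.

Replace $O_i$ by copies with weights $w_{it}$. The scheme remains linked. Apply Lemma 3.2, and let $a$ consist of the letters $((i,t),z)$ with $t\in T_{iz}$. ∎

When $A$ is countable we use the following **standard construction**. Start with a one-point block of weight $u$; for $d=2$ both its arrows are ports. Build a sequence of linked refinements, pulling sets of letters and functions on letters back to all later stages.

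Each stage gives rise to countably many requirements. They always include the pairs $(b,f)$ of Lemma 3.4, and further ones will be named in each application. By a diagonal enumeration, every requirement is met at some later stage. After each one, apply Lemma 3.2 once forward and once backward. The limit space then has all the properties in Lemma 3.1, and also satisfies (R2).

**Theorem 3.1. Representation Theorem.** Every countable MV-algebra is the algebra of rough sets modulo $\equiv$ of a space with two permutations.

**Proof.** Use the standard construction with $d=2$. Add a requirement for each pair $a,b$ of sets of letters with $m(a)=m(b)$. To meet it, apply Lemma 3.3 to $1_a-1_b$, obtaining a scheme $(O_i,w_i)$, and then apply Lemma 3.2.

In the limit, $g_j[(i,z)]=[(i,z')]$ for every arrow $(z,j,z')$ of $O_i$ which is not a port. These arrows connect $O_i$. So, for fixed $i$, the cylinders $[(i,z)]$ are translates of one another. The sets $a$ and $b$ are unions of these cylinders, and for each $i$ they contain equally many of them. Hence $a\equiv b$.

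Conversely, $a\equiv b$ implies $m(a)=m(b)$ by invariance. This proves (R3). ∎

## §4. Rough sets and the maximal spectrum

From now on there is one permutation $g$. The relations $\equiv$ and $\approx$ depend only on the Boolean algebra $B$ and its automorphism. By Stone duality we may therefore assume in this section that $Ob$ is a compact zero-dimensional Hausdorff space, $g$ is a homeomorphism, $B$ consists of the clopen sets, and $C=C(Ob,\mathbb Z)$.

An invariant map satisfying (R1) and (R2) extends to a homomorphism $m:C\to G$ with
$$m(1)=u,\qquad m(C^+)=G^+,\qquad \partial C\subseteq\ker m. \tag{$*$}$$

**Lemma 4.1.** If $A$ is the algebra of rough sets modulo $\equiv$ or modulo $\approx$, then $(*)$ holds and $\ker m=\partial C$.

**Proof.** The map $m$ is invariant by (R3), so $(*)$ holds. Define $\sigma:A\to C/\partial C$ by $\sigma(m(a))=1_a+\partial C$. This is well defined by (R3).

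If $f,f'\in A$ and $f+f'\le u$, then (R2) gives disjoint sets of weights $f$ and $f'$. So $\sigma$ is additive, and it extends to $G$. The composite $\sigma m$ is the quotient map $C\to C/\partial C$. Hence $\ker m\subseteq\partial C$. ∎

Assume now that $m:C\to G$ is a homomorphism satisfying $(*)$, and that
$$\int c\,d\nu=0\quad\text{for all }c\in\ker m\text{ and all invariant Radon probability measures }\nu. \tag{$**$}$$
This condition certainly holds if $\ker m=\partial C$.

The formula $s(m(c))=\int c\,d\nu$ is then an affine bijection between the states $s$ of $G$ and the invariant measures $\nu$. Thus the extreme invariant measures are the measures $\nu_y$, $y\in Y$, given by $\int c\,d\nu_y=m(c)(y)$. Let $K_y$ be the support of $\nu_y$.

Let $Ob'$ be the complement of the union of all $a\in B$ with $m(a)=0$. It is closed and invariant, and contains every $K_y$.

**Lemma 4.2.** Assume $(*)$ and $(**)$.

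(a) For each $x\in Ob'$ there is exactly one $y=\pi(x)$ such that $K_y$ lies in the orbit closure of $x$.

(b) The map $\pi:Ob'\to Y$ is continuous, and $\pi(K_y)=\{y\}$.

(c) If $W\subseteq Ob'$ is closed and invariant, every continuous invariant real function on $W$ has the form $\Phi\circ\pi$, with $\Phi$ continuous on $\pi(W)$.

**Proof.** The invariant measures carried by an orbit closure form a nonempty compact face of the set of all invariant measures. This face has an extreme point, which gives existence in (a).

Let $Z\subseteq Y$ be closed and $y\notin Z$. Choose $f\in G$ with $f(y)>0$ and $f<0$ on $Z$. Choose $\varphi,\psi\in C^+$ with $m(\varphi)=f^+$ and $m(\psi)=f^-$. Put $a=\{\varphi>0\}$ and $b=\{\psi>0\}$. For every integer $n$,
$$m(a\cap g^nb)\le f^+\wedge f^-=0 .$$
Hence $Ma\cap Mb\cap Ob'=\emptyset$.

The open set $a$ meets $K_y$. So a point whose orbit closure contains $K_y$ belongs to $Ma$. Likewise, a point whose orbit closure contains some $K_{y'}$ with $y'\in Z$ belongs to $Mb$. Taking $Z$ to be a singleton gives uniqueness. For general $Z$, the set $Ma\cap Ob'$ is a neighbourhood of $\pi^{-1}(y)$ which $\pi$ maps outside $Z$. This gives continuity.

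For $y'\in Z$ we have $\nu_{y'}(a)\le f^+(y')=0$. So $K_{y'}$ misses $Ma$, and $y\notin\pi(K_{y'})$. Applying this to all pairs $y\ne y'$ completes (b).

A continuous invariant function on $W$ is constant on each orbit closure. Its value at $x$ is therefore its value on $K_{\pi(x)}$, and so it factors through $\pi$. Since $\pi:W\to\pi(W)$ is a quotient map, (c) follows. ∎

For the converse direction we must turn elements of $\ker m$ into coboundaries. Let $(O_i,w_i)$ be a linked scheme with set of letters $P$, and let $c:P\to\mathbb Z$ satisfy $c(O_i)=0$ for all $i$. Given $\varepsilon\ge0$, we look for a refinement with a real function $h$ on its letters such that
$$|h(q')-h(q)-c(\rho q)|\le\varepsilon\quad\text{for every type }(q,q'). \tag{P}$$
In the limit space, (P) gives $|\partial h-c|\le\varepsilon$.

We use letters in $P\times\mathbb R$, with $\rho$ and $h$ the two projections. Choose $\eta_i:O_i\to\mathbb Z$ with $\eta_i(gz)-\eta_i(z)=c(\lambda z)$. For real $k$, let $O_i^k$ be the cycle $O_i$ with labels $(\lambda z,\eta_i(z)+k)$.

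For each pair of blocks that meet, compare the functions $\eta$ at two points with a common letter. This gives integers $n_{ij}=-n_{ji}$ such that
$$O_i\text{ meets }O_j\ \Longrightarrow\ O_i^k\text{ meets }O_j^{\,k+n_{ij}}\text{ for all }k .$$
Here $n_{ii}=0$, and we put $n_{ij}=0$ for blocks that do not meet.

A **hub over $i$** is a cycle $H$ labelled in $P\times\mathbb R$, whose types satisfy (P), and whose first coordinates run through $O_i$ a certain number $\ell(H)\ge1$ of times. For instance, $O_i^k$ is a hub with $\ell=1$.

**Lemma 4.3.** Suppose there are finitely many hubs $H_\alpha$ over $i(\alpha)$, and weights $v_\alpha\in G^+$, such that:

(H1) $\sum_{i(\alpha)=i}\ell(H_\alpha)\,v_\alpha\le w_i$ for each $i$;

(H2) $\sum v_\alpha$ is an order unit;

(H3) $H_\alpha$ meets $H_\beta$ whenever $v_\alpha\wedge v_\beta\ne0$.

Then some linked refinement carries a function $h$ satisfying (P). It can be taken integer-valued if it is integer-valued on the hubs.

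**Proof.** Let $r_i\in G^+$ be the difference between the two sides of (H1). By (H2) there is $N$ with $r_i\le N\sum v_\alpha$ for all $i$. So we can write
$$r_i=\sum_\alpha\sum_{t=1}^Nr_{i\alpha t},\qquad 0\le r_{i\alpha t}\le v_\alpha .$$

If $r_{i\alpha t}\ne0$, then $w_i\wedge w_{i(\alpha)}\neq0$, so $O_i$ meets $O_{i(\alpha)}$. Hence some $O_i^k$ meets $H_\alpha$, and $k$ is an integer in the integer-valued case. Take this block with weight $r_{i\alpha t}$. These blocks and the weighted hubs form a refinement satisfying (P).

This refinement is connected. Indeed, let $S$ index a nonzero layer. If $(i,\alpha,t)\in S$, then $\alpha\in S$ by Lemma 2.1(c). The hubs in $S$ meet one another by (H3). Now apply Lemma 3.2 and pull $h$ back. ∎

**Theorem 4.1.** A countable MV-algebra is the algebra of rough sets modulo $\approx$ of a space with one permutation if and only if its maximal spectrum is hereditarily acyclic. Necessity holds without countability.

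**Proof.** By Lemma 4.1, the theorem follows from two statements.

(1) *If $(*)$ holds and $\ker m=\partial C$, then $Y$ is hereditarily acyclic.*

Let $Z\subseteq Y$ be closed and $\tau:Z\to\mathbb R/\mathbb Z$ continuous. Let $W$ be the closure of $\bigcup_{y\in Z}K_y$. By Lemma 4.2(b), $\pi(W)=Z$. Since $W$ is zero-dimensional, $\tau\circ\pi$ has a continuous lift $F:W\to\mathbb R$. As $\pi\circ g=\pi$, the function $\partial F$ is integer-valued. Extend it to some $c\in C$.

For $y\in Z$ we have $m(c)(y)=\int\partial F\,d\nu_y=0$. Choose $\varphi,\psi\in C^+$ with $m(\varphi)=m(c)^+$ and $m(\psi)=m(c)^-$. Both functions have integral $0$ for every $\nu_y$ with $y\in Z$, so both vanish on $W$.

Moreover $c-\varphi+\psi\in\ker m$, so it equals $\partial h$ for some $h\in C$. Therefore $F-h$ is invariant on $W$. By Lemma 4.2(c), $F-h=\Phi\circ\pi$ with $\Phi:Z\to\mathbb R$ continuous. Since $h$ is integer-valued, $\Phi$ lifts $\tau$.

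(2) *If $A$ is countable and $Y$ is hereditarily acyclic, the standard construction can be carried out with $\ker m=\partial C$.*

Add a requirement for each integer-valued function $c$ on letters with $m(c)=0$. By Lemma 3.3 we may suppose that $c(O_i)=0$ for all blocks of the current scheme. It is enough to find integer-valued hubs as in Lemma 4.3, with $\varepsilon=0$.

The open sets $\{w_i>0\}$ cover $Y$. Choose a closed cover by sets $F_i\subseteq\{w_i>0\}$, no three of which have a common point. Define continuous functions $\varphi_j:F_j\to\mathbb R$ successively, so that
$$\varphi_j=\varphi_i+n_{ij}\quad\text{on }F_i\cap F_j\qquad(i<j).$$
Tietze's theorem allows this, because for fixed $j$ the closed sets $F_i\cap F_j$, $i<j$, are pairwise disjoint.

Modulo $\mathbb Z$, the $\varphi_i$ combine to a continuous map $Y\to\mathbb R/\mathbb Z$. Let $\Phi$ be a lift of it. Each $\varphi_i-\Phi$ is continuous and integer-valued on $F_i$. So the sets
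$$F_{ik}=\{y\in F_i:\varphi_i(y)-\Phi(y)=k\},\qquad k\in\mathbb Z,$$
are closed and cover $Y$, and only finitely many are nonempty. If $F_{ik}$ intersects $F_{jl}$, then $l=k+n_{ij}$.

Apply Lemma 2.2 to the nonempty sets $F_{ik}$ and the elements $w_i$, obtaining weights $v_{ik}\le w_i$. Give the hub $O_i^k$ the weight $v_{ik}$.

For fixed $i$ the $v_{ik}$ have pairwise meet $0$, so their sum equals their join. This gives (H1). Condition (H2) follows from (G3). If $v_{ik}\wedge v_{jl}\neq0$, then $O_i$ meets $O_j$ and $l=k+n_{ij}$, which gives (H3). ∎

The **ordered cohomology group** $K^0(Ob,g)$ is $C/\partial C$, with the image of $C^+$ as positive cone and the class of $1$ as unit [2], [8]. Statements (1) and (2) give the following.

**Corollary 4.1.** A countable abelian lattice-ordered group with order unit $u\neq0$ is isomorphic, as a unital ordered group, to $K^0$ of a homeomorphism of a compact zero-dimensional metric space if and only if its maximal spectrum is hereditarily acyclic.

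**Theorem 4.2.** A countable MV-algebra is the algebra of rough sets modulo $\equiv$ of a space with one permutation if and only if its maximal spectrum is zero-dimensional. Necessity holds without countability.

**Proof.** (1) *Necessity.* By Lemma 4.1 we may use Lemma 4.2. Here $Ob'=Ob$, because only $\emptyset$ is equidecomposable with $\emptyset$.

Let $y\neq y'$. Choose a clopen set $e$ containing $K_y$ and disjoint from $K_{y'}$. Put $a=e\setminus ge$ and $b=ge\setminus e$. Then $m(a)=m(b)$, so there are partitions $a=\bigsqcup a_i$ and $b=\bigsqcup g^{n_i}a_i$.

Telescoping each difference $1_{g^{n_i}a_i}-1_{a_i}$, we obtain $h\in C$, vanishing outside $Ma$, with
$$h\circ g^{-1}-h=1_b-1_a=1_e\circ g^{-1}-1_e .$$
Thus $1_e-h$ is invariant. The invariant sets $K_y$ and $K_{y'}$ miss $a$, and hence miss $Ma$. So $1_e-h$ equals $1$ on $K_y$ and $0$ on $K_{y'}$.

By Lemma 4.2(c), a continuous integer-valued function on $Y$ separates $y$ from $y'$. As $Y$ is compact, it is zero-dimensional.

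(2) *Sufficiency.* A zero-dimensional $Y$ is hereditarily acyclic. Take the space built in the proof of Theorem 4.1, where $Ob'=Ob$ by Lemma 3.1. It remains to show that $1_a-1_b=\partial h$, with $h\in C$, implies $a\equiv b$. We use Kakutani–Rokhlin towers, as in [8].

Given $y\in Y$, choose a clopen set $e$ which intersects $K_y$ and on which $h$ is constant. Then $\pi^{-1}(y)\subseteq Me$. By compactness, $y$ has a clopen neighbourhood $V$ with $\pi^{-1}V\subseteq Me$. Partition $Y$ into finitely many clopen sets $V$, each with such a set $e$. It suffices to prove $a\cap W\equiv b\cap W$ for each $W=\pi^{-1}V$.

Finitely many translates of $e\cap W$ cover the invariant clopen set $W$. So every orbit in $W$ visits $e$ with bounded gaps in both directions. Partition $e\cap W$ into finitely many clopen sets $e'$ on which the first return time $r$ and the two sets
$$\{0\le i<r:g^ix\in a\},\qquad\{0\le i<r:g^ix\in b\}$$
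are constant. The sets $g^ie'$, $0\le i<r$, partition $W$. The two displayed sets have the same size, since $h(g^rx)=h(x)$. Matching them for each $e'$ gives the required equidecomposition. ∎

## §5. Rough sets and membership functions

The obstruction in Theorem 4.1 comes from requiring $h$ to be an exact integer-valued solution of $\partial h=c$. Frequencies need only approximate real solutions, and these exist in every dimension.

**Lemma 5.1.** Let $c$ be an integer-valued function on the letters of a linked scheme, with $m(c)=0$. For every $\varepsilon>0$, some linked refinement carries a real function $h$ satisfying (P).

**Proof.** By Lemma 3.3 we may suppose that $c(O_i)=0$ for all $i$. We use the notation of Lemma 4.3 and proceed in three steps.

(1) *The hubs.* Choose positive integers $D\ge\max|n_{ij}|$ and $N\ge1/\varepsilon$, and put $\ell=4DN$. Let $\kappa:\mathbb Z/\ell\mathbb Z\to\mathbb R$ go from $-D$ up to $D$ and back, in steps of size $1/N$. Let $H_i$ run $\ell$ times through $O_i$, using the labels of $O_i^{\kappa(t)}$ during the $t$-th passage.

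The error in (P) is $0$ within a passage and $1/N$ between passages. So $H_i$ is a hub. It contains every letter of $O_i^k$ for each integer $k$ with $|k|\le D$. Hence, if $O_i$ meets $O_j$, then $H_j$ meets both $O_i^0$ and $H_i$.

We shall give $O_i^0$ a weight $s_i\in G^+$ and $H_i$ a weight $v_i\in G^+$. Conditions (H1)–(H3) hold as soon as
$$s_i+\ell v_i\le w_i,\qquad \sum_i(s_i+v_i)>0\text{ on }Y,\qquad s_i\wedge s_j=0\ \ (i\ne j).$$

(2) *The weights $s_i$.* Let $Y_0$ be the closed set of points $y$ for which there are no $i$ and $f\in G$ with $0<\ell f(y)<w_i(y)$.

At such a point the subgroup $\{f(y):f\in G\}$ of $\mathbb R$ is not dense. It is therefore cyclic, and since it contains $1$, it lies in $\mathbb Q$. So every $f\in G$ is constant on each connected subset of $Y_0$. Since $G$ separates points, $Y_0$ is totally disconnected, and hence zero-dimensional.

Partition $Y_0$ into closed sets $F_i\subseteq\{w_i>0\}$, some possibly empty. Lemma 2.2 gives $s_i\in[0,w_i]$ with $s_i>0$ on $F_i$ and $s_i\wedge s_j=0$ for $i\neq j$.

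(3) *The weights $v_i$.* The compact set $Y_1$ on which all the $s_i$ vanish is disjoint from $Y_0$. For $y\in Y_1$ choose $i$ and $f\in G^+$ with $0<\ell f(y)<w_i(y)$, and put
$$v=f\wedge\big(w_i-s_i-(\ell-1)f\big)^+ .$$
Then $v(y)>0$. Also $\ell v\le w_i-s_i$, since in a totally ordered quotient either $v=0$, or
$$\ell v\le(\ell-1)f+\big(w_i-s_i-(\ell-1)f\big).$$

Finitely many of the sets $\{v>0\}$ cover $Y_1$. Let $v_i$ be the join of the chosen elements $v$ belonging to $i$, or $0$ if there are none. Multiplication by $\ell$ preserves joins, so $\ell v_i\le w_i-s_i$. The conditions in (1) are satisfied, and Lemma 4.3 applies. ∎

**Theorem 5.1.** For a countable MV-algebra $A$ the following are equivalent:

(a) $A$ is semisimple;

(b) there is a space with one permutation in which every $\mu_a$, $a\in B$, is defined everywhere, and whose algebra of rough sets modulo equality of membership functions is $A$.

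In this case the space can be chosen so that $\{\mu_a:a\in B\}$ is closed under the pointwise Łukasiewicz operations, and $m(a)\mapsto\mu_a$ is an isomorphism of $A$ onto it.

**Proof.** Assume (b). For each $x\in Ob$, the map $m(a)\mapsto\mu_a(x)$ is well defined by (R3) and additive by (R1) and (R2). So it extends to a state. These states separate the elements of $A$. By the Krein–Milman theorem the extreme states do so as well, which gives (a).

Assume (a). In the standard construction with $d=1$, add the requirement of Lemma 5.1 for every $c$ with $m(c)=0$ and every $\varepsilon=1/n$. In the limit, each $c\in\ker m$ is a uniform limit of functions $\partial h$ with $h$ continuous. Hence $(**)$ holds, and Lemma 4.2 applies with $Ob'=Ob$.

The orbit closure of a point $x$ carries only one extreme invariant measure, namely $\nu_{\pi(x)}$. It therefore carries only one invariant probability measure. The averages along the orbit of $x$ converge to this measure, so
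$$\mu_a(x)=m(a)(\pi(x))\qquad(a\in B,\ x\in Ob).$$

Since $\pi$ is onto and $A$ is semisimple, $f\mapsto f\circ\pi$ embeds $A$ in the MV-algebra $[0,1]^{Ob}$. Its range is $\{\mu_a:a\in B\}$. This proves (R3) and the last assertion. ∎

**Remark.** In this space we recover the truth-functionality of [9, Proposition 4.1], now for numerical membership. Given $a,b\in B$, condition (R2) provides $b'\subseteq b\setminus a$ with $m(b')=(m(b)-m(a))^+$. It also provides $b''\subseteq\neg a$ with $m(b'')=m(b)\wedge\neg m(a)$. Then
$$\mu_{a\cup b'}=\max(\mu_a,\mu_b),\qquad\mu_{a\cup b''}=\min(1,\mu_a+\mu_b),\qquad\mu_{\neg a}=1-\mu_a .$$
We do not claim that $b'$ and $b''$ are given by fixed terms, as Monteiro's operations are. The systems obtained are continuously pointwise ergodic in the sense of [5].

The free MV-algebra on $n$ generators is semisimple, and its maximal spectrum is the cube $[0,1]^n$ [3]. Our theorems therefore settle the case of Łukasiewicz logic itself.

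**Corollary 5.1.** Let $A$ be the free MV-algebra on $n$ generators, $1\le n\le\omega$.

(a) $A$ is the algebra of membership functions of a space with one permutation.

(b) $A$ is the algebra of rough sets modulo $\approx$ of a space with one permutation if and only if $n=1$.

(c) The least number of permutations for which $A$ is an algebra of rough sets modulo $\equiv$ is two.

Countability was used only to enumerate the requirements of the standard construction. We leave open whether the existence statements hold for uncountable algebras.
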